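\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}

\begin{document}
\begin{frontmatter}

\title{The $L^p$ risk of gamma kernel density estimators at every density, \\ and the largest classes on which they attain the minimax rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $L^p$ risk of Chen's gamma kernel density estimator is determined, up to constants depending only on $p\in[1,\infty)$, for every density on $[0,\infty)$, every sample size and every bandwidth. For all $p\in[1,\infty)$ and $\beta\in(0,2]$, this identifies the largest classes on which the usual bandwidth gives the rate $n^{-\beta/(2\beta+1)}$. The estimator is minimax on these classes, which require neither compact support nor boundedness. On the compactly supported $\beta$-H\"older class of Ouimet (2026), a deterministic bandwidth attains the minimax rate if and only if $p<4$, $\beta\le2$ and $\beta(p-2)\ge p-3$, which settles the region left open there. Data-driven bandwidths do strictly better: for $p<4$ and $\beta\le2$, they attain the minimax rate if and only if $2\beta\ge p-3$.
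\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Overview}

Suppose that nonnegative observations $X_1,\ldots,X_n$ are drawn independently from an unknown density $f$. The gamma kernel estimator of \citet{Chen2000} estimates $f(x)$ by averaging over the sample a gamma density with mode $x$ and scale $b$. It puts no weight on the negative axis, and it smooths over a window of width about $\sqrt{b(x+b)}$. The window is thus narrow near the origin, where the fluctuations are inflated, and wide in the tail, where the bias is inflated. A global risk feels both effects.

The minimax study of asymmetric kernels was begun by \citet{BK2011} for beta kernels, and \citet{BK2014} added an adaptive bandwidth. \citet{BGKO2023} treated Dirichlet kernels and corrected the range of losses in the first of these papers. The work closest to ours is \citet{Ouimet2026}. It concerns the gamma kernel and a class $\Sigma(\beta,L)$ of $\beta$-H\"older densities that are supported on $[0,1]$ and vanish smoothly at $1$. Its main theorem gives the minimax rate $n^{-\beta/(2\beta+1)}$ under $L^p$ loss when $\beta\le2$ and either $p<3$, or $3\le p<4$ and $\beta>(p-3)/(p-2)$. That paper also rules out deterministic bandwidths when $p\ge4$ or $\beta>2$. It leaves open the strip $3<p<4$, $\beta\le(p-3)/(p-2)$, as well as the rate for densities that do not vanish at $1$. Unbounded supports are outside its scope.

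\subsection{Contributions}

We replace these sufficient conditions by necessary and sufficient ones, both in $(p,\beta)$ and in the target density. Theorem~\ref{thm:risk} gives the order of the risk with no assumption on $f$, $n$ or $b$. Theorem~\ref{thm:max} deduces, for every finite $p$, the largest classes on which the rate $n^{-\beta/(2\beta+1)}$ is attained. Theorem~\ref{thm:holder} gives the best rate of deterministic bandwidths on H\"older classes, with or without the condition at $1$. Finally, Theorem~\ref{thm:random} shows that a bandwidth depending on the smallest observation is minimax in a region of $(p,\beta)$ where every deterministic bandwidth loses a power of $n$. It also finds the exact limit of this effect within the strip.

Several ideas come from earlier work. Describing all densities at which an estimator attains a given rate is the maxiset approach of \citet{KP1993,KP2002}. Analogues of our variance functional for convolution kernels appear in \citet{BH1979} and \citet{DG1985}; see \citet{Mason2008} for finite-sample moment bounds in that setting. Our lower bound on the bias is a strong converse inequality of type~A in the sense of \citet{DI1993}. For Bernstein-type operators, such inequalities are due to \citet{Totik1994} and \citet{KZ1994}, and we borrow from this literature the use of iterates of the operator. We combine it with a compactness argument ending in a Liouville theorem, a scheme familiar from elliptic regularity \citep{Simon1997}.

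\subsection{Outline}

Section~\ref{sec:def} fixes the notation, and Section~\ref{sec:scope} interprets the new classes. The four theorems are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:example}. Section~\ref{sec:future} lists remaining questions. The theorems are proved in Section~\ref{sec:proofs}, using lemmas established in the appendix.

\section{Definitions and notation}\label{sec:def}

For $b>0$, $x\ge0$ and $t>0$, the kernel and the estimator are
\[
K_b(x,t)=\frac{t^{x/b}e^{-t/b}}{b^{x/b+1}\Gamma(x/b+1)},\qquad
\hat f_{n,b}(x)=\frac1n\sum_{i=1}^nK_b(x,X_i).
\]
Fix $p\in[1,\infty)$ and let $\|\cdot\|_p$ be the norm of $L^p=L^p(0,\infty)$. The risk of an estimator $f_n$ at $f$ is $R_n(f_n,f)=(\EE\|f_n-f\|_p^p)^{1/p}$. For a class $\FF$ of densities, put $R_n(f_n,\FF)=\sup_{f\in\FF}R_n(f_n,f)$ and $r_n(\FF)=\inf_{f_n}R_n(f_n,\FF)$. We call $f_n$ minimax on $\FF$ if $R_n(f_n,\FF)=\OO\{r_n(\FF)\}$. We write
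\[
\rho_n=n^{-\beta/(2\beta+1)}.
\]

Let $\beta>0$ and let $m$ be the largest integer smaller than $\beta$. Following \citet{Ouimet2026}, $\Sigma(\beta,L)$ consists of the densities supported on $[0,1]$ that have $m$ derivatives on $(0,\infty)$ and satisfy there
\[
\max_{0\le k\le m}|f^{(k)}(u)|\le L,\qquad |f^{(m)}(u)-f^{(m)}(v)|\le L|u-v|^{\beta-m}.
\]
The larger class $\Sigma^\circ(\beta,L)$ imposes these requirements on $(0,1)$ only. The smaller class $\Sigma_0(\beta,L)$ consists of the members of $\Sigma(\beta,L)$ that vanish on $[0,1/4]$. The radius $L$ is always taken large enough in terms of $\beta$. It is classical that the minimax risk on these classes is then of order $\rho_n$; see \citet[Eq.~(3)]{BGKO2023}, and Lemma~\ref{lem:test} for the lower bound.

Two functionals will describe the risk. Let $\DD_p$ be the set of $g\in L^p\cap C^1(0,\infty)$ such that $g'$ is locally absolutely continuous and $xg''\in L^p$. The first functional is
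\[
\Omega(f,b)=\inf_{g\in\DD_p}\big\{\|f-g\|_p+b\|xg''\|_p\big\}.
\]
This is the second-order $K$-functional of \citet{DT1987} with weight $\varphi(x)=\sqrt x$. It is equivalent to their modulus of smoothness $\omega_\varphi^2(f,\sqrt b)_p$, although we do not need this fact. Clearly $\Omega(\cdot,b)$ is a seminorm on $L^p$ bounded by $\|\cdot\|_p$, and
\begin{equation}\label{eq:mono}
(1\wedge\lambda)\,\Omega(f,b)\le\Omega(f,\lambda b)\le(1\vee\lambda)\,\Omega(f,b),\qquad\lambda>0.
\end{equation}
With $h_b(x)=\sqrt{b(x+b)}$, the second functional is
\begin{equation}\label{eq:V}
V_n(f,b)=\left(\int_0^\infty\frac{f(x)\{1+nh_b(x)f(x)\}^{p/2-1}}{\{nh_b(x)\}^{p-1}\,\ln(e+b/x)}\rd x\right)^{1/p}.
\end{equation}

For $\beta\in(0,2]$ and $M\ge1$, let $\MM(p,\beta,M)$ be the class of densities $f$ on $[0,\infty)$, with distribution function $F$, such that
\begin{align}
&\Omega(f,b)\le Mb^{\beta/2}\quad\text{for all }b\in(0,1],\tag{M1}\\
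&\int_0^\infty\{f(x)/\sqrt x\}^{p/2}\rd x\le M,\tag{M2}\\
&\text{if }p>2,\quad F(t)\le Mt^{\theta}\quad\text{for all }t\in(0,1],\quad\text{where }\theta=\frac{p-1-\beta(p-2)}2.\tag{M3}
\end{align}

The letters $c,C$ stand for positive constants that may change between occurrences, and $u\asymp v$ means $cv\le u\le Cv$. In Section~\ref{sec:proof1} and Lemmas~\ref{lem:kernel}--\ref{lem:coercive}, they depend only on $p$ and on any subscripts. Elsewhere they may also depend on the class considered and on fixed auxiliary choices, but never on $n$, $b$ or the member of the class.

\section{Practical scope of the three conditions}\label{sec:scope}

Condition (M1) measures smoothness in $L^p$ and on the scale of the local window. It asks less than H\"older continuity near the origin, and it tolerates isolated jumps when $\beta\le1/p$.

Condition (M2) controls the fluctuations in windows that hold many observations. By H\"older's inequality, its integral converges at infinity for every density in $L^p$ as soon as $p>4/3$. Thus it excludes heavy tails only for losses close to $L^1$.

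Condition (M3) controls the spikes created by isolated observations near the origin. For $p>2$, H\"older's inequality and (M2) give $F(t)\le M^{2/p}t^{3/2-2/p}$, so (M3) is redundant when $\beta\ge1-2/p$. If $p>2$ and $0<f(0+)<\infty$, then (M3) amounts to $\theta\le1$, that is, to $\beta\ge(p-3)/(p-2)$. This explains the threshold found by \citet{Ouimet2026}.

\section{Main results}\label{sec:main}

The first result holds without any regularity assumption.

\begin{theorem}\label{thm:risk}
For each $p\in[1,\infty)$ there is $C_p<\infty$ such that, for every density $f$ on $[0,\infty)$, every $n\in\N$ and every $b>0$,
\[
C_p^{-1}\{\Omega(f,b)+V_n(f,b)\}\le R_n(\hat f_{n,b},f)\le C_p\{\Omega(f,b)+V_n(f,b)\}.
\]
\end{theorem}

It leads to a minimax theorem for all finite $p$, on classes that cannot be enlarged.

\begin{theorem}\label{thm:max}
Let $p\in[1,\infty)$, $\beta\in(0,2]$ and $b_n\asymp n^{-2/(2\beta+1)}$. Let $\FF$ be any class of densities on $[0,\infty)$, possibly a single density.
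\begin{enumerate}[(i)]
\item One has $R_n(\hat f_{n,b_n},\FF)=\OO(\rho_n)$ if and only if $\FF\subseteq\MM(p,\beta,M)$ for some $M$.
\item If $\FF\supseteq\Sigma_0(\beta,L)$, the same condition is equivalent to $\inf_{b>0}R_n(\hat f_{n,b},\FF)=\OO(\rho_n)$.
\item For all large $M$, one has $r_n\{\MM(p,\beta,M)\}\asymp\rho_n$, and $\hat f_{n,b_n}$ is minimax on $\MM(p,\beta,M)$.
\end{enumerate}
\end{theorem}

On H\"older classes, the best rate can be computed whether or not it is minimax.

\begin{theorem}\label{thm:holder}
Let $p\in[1,\infty)$ and $\beta>0$. Take either $\FF=\Sigma(\beta,L)$ and $s=\beta\wedge2$, or $\FF=\Sigma^\circ(\beta,L)$ and $s=\beta\wedge(1/p)$. Then, as $n\to\infty$,
\[
\inf_{b>0}R_n(\hat f_{n,b},\FF)\asymp\ind_{\{p>3\}}\,n^{-\frac{s(p-1)}{sp+2p-4}}+
\begin{cases}
n^{-s/(2s+1)},&p<4,\\
(n/\sqrt{\ln n})^{-s/(2s+1)},&p=4,\\
n^{-sp/(2sp+2p-4)},&p>4.
\end{cases}
\]
Hence some deterministic bandwidth sequence is minimax on $\FF$ if and only if $s=\beta$, $p<4$ and $\beta(p-2)\ge p-3$.
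\end{theorem}

Just below the threshold $\beta=(p-3)/(p-2)$, the failure is caused by rare samples whose minimum $X_{(1)}$ is unusually small. Such samples can be recognized and smoothed more. By a data-driven bandwidth we mean any measurable function of the sample with values in $(0,\infty)$. It may depend on $p$, $\beta$ and $L$.

\begin{theorem}\label{thm:random}
Let $(p,\beta)\in[1,4)\times(0,2]$. There are data-driven bandwidths $\hat b_n$ for which $\hat f_{n,\hat b_n}$ is minimax on $\Sigma(\beta,L)$ if and only if $\beta\ge(p-3)/2$. When
\begin{equation}\label{eq:zone}
3<p<4,\qquad\frac{p-3}2\le\beta<\frac{p-3}{p-2},
\end{equation}
one can take
\begin{equation}\label{eq:bhat}
\hat b_n=\frac{n^{-2/(2\beta+1)}}{\min\{1,nX_{(1)}\}}.
\end{equation}
\end{theorem}

\begin{remark}
The strip left open by \citet{Ouimet2026} therefore has three parts. On its upper edge, the usual bandwidth is minimax. In the region \eqref{eq:zone}, only random bandwidths are. Below that region, no bandwidth is. For example, at $(p,\beta)=(7/2,1/4)$ the best deterministic rate is $n^{-5/31}$, whereas \eqref{eq:bhat} attains the minimax rate $n^{-1/6}$.
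\end{remark}

\section{Illustration with unbounded and heavy-tailed densities}\label{sec:example}

Consider the beta prime densities $f_{\alpha,\nu}(x)\propto x^{\alpha-1}(1+x)^{-\alpha-\nu}$, where $\alpha,\nu>0$. None has compact support. They are unbounded if $\alpha<1$ and have infinite mean if $\nu\le1$.

\begin{proposition}
Let $p\in[1,\infty)$, $\beta\in(0,2)$ and $b_n\asymp n^{-2/(2\beta+1)}$. Then $R_n(\hat f_{n,b_n},f_{\alpha,\nu})=\OO(\rho_n)$ if and only if all of the following hold:
\begin{enumerate}[(i)]
\item $\alpha=1$ or $\alpha\ge1-1/p+\beta/2$;
\item $\alpha>3/2-2/p$ and $\nu>2/p-3/2$;
\item $p\le2$ or $\alpha\ge\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
We apply Theorem~\ref{thm:max} to $f=f_{\alpha,\nu}$. Conditions (ii) and (iii) restate (M2) and (M3). If $\alpha=1$, then $f\in\DD_p$ and (M1) holds. Otherwise put $a=\alpha-1+1/p$. If $a\le0$, then $f\notin L^p$ and (M1) fails. If $a\ge\beta/2$, replace $f$ on $[0,b]$ by its tangent at $b$ to get
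\[
\Omega(f,b)\le Cb^a+Cb\Big(1+\int_b^1x^{(\alpha-2)p}\rd x\Big)^{1/p}\le Cb^{\beta/2}.
\]
If $0<a<\beta/2$, then $\alpha<2$, and $b^{1-\alpha}f(bx)$ converges in $L^p(0,1)$ as $b\to0$ to a nonzero multiple of $x^{\alpha-1}$, which is not affine. Lemma~\ref{lem:smooth}(b) with $J=[0,b]$ gives $\Omega(f,b)\ge cb^a$ for small $b$, so (M1) fails.
\end{proof}

Under $L^1$ loss, the conditions reduce to $\alpha\ge\beta/2$ and $\nu>1/2$. If $\alpha\ge2$, $\nu>1/2$ and $\beta\in[1,2)$, they hold for every finite $p$.

\section{Discussion and future research directions}\label{sec:future}

All bandwidths used here depend on $\beta$, and adaptation over the classes $\MM(p,\beta,M)$ is not addressed. Theorem~\ref{thm:random} makes no claim about random bandwidths when $p\ge4$ or $\beta>2$. The constant in the lower bound of Theorem~\ref{thm:risk} comes from a compactness argument and is not explicit. Finally, an extension to the modified kernel of \citet{Chen2000} would need a substitute for Lemma~\ref{lem:liouville}, whose proof uses the additivity of the gamma family in its shape parameter.

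\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:risk}}\label{sec:proof1}

\textbf{Step 1: Scaling and basic bounds.}
Replacing $(X_i,f,b)$ by $(X_i/b,\,bf(b\,\cdot),\,1)$ multiplies each of $R_n$, $\Omega$ and $V_n$ by $b^{1-1/p}$. We may therefore take $b=1$. Write $K=K_1$, $\Omega=\Omega(f,1)$, $V_n=V_n(f,1)$, and
\begin{gather*}
\sigma(x)=\sqrt{1+x},\qquad d(x,t)=|\sqrt x-\sqrt t|,\qquad\kappa(x)=1/\ln(e+1/x),\qquad Dg=(xg)'',\\
Gv(x)=\int_0^\infty K(x,t)v(t)\rd t,\qquad Tv(x)=\frac1{\sigma(x)}\int_0^\infty e^{-d(x,t)}|v(t)|\rd t.
\end{gather*}
Note that $\sigma(t)/\sigma(x)\le1+d(x,t)\le e^{d(x,t)}$. The cells $I_j=[j^2,(j+1)^2)$, $j\ge0$, have length $|I_j|=2j+1$, and $|I_j|/\sqrt5\le\sigma\le\sqrt2\,|I_j|$ on $I_j$.

\begin{lemma}\label{lem:kernel}
Let $x\ge0$, $t>0$ and $k\in\{0,1,\ldots\}$.
\begin{enumerate}[(a)]
\item $K(x,t)\le C\sigma(x)^{-1}e^{-d(x,t)^2}$. If $x,t\in I_j$ and $t\ge1/32$, then $K(x,t)\ge c/|I_j|$.
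\item $\|K(\cdot,t)\|_p^p\asymp\kappa(t)\sigma(t)^{1-p}$.
\item $|Gv|\le C\,Tv$, $\|Tv\|_p\le C\|v\|_p$ and $Tv(t)\le e^{2d(x,t)}Tv(x)$.
\item If $|\phi|\le a\,e^{\lambda d(x,\cdot)}$ on $(0,\infty)$ for some $a,\lambda\ge0$, then $G\phi\in C^\infty[0,\infty)$ and $|(G\phi)^{(k)}(x)|\le C_{k,\lambda}\,a\,\sigma(x)^{-k}$.
\item If $x>0$, then $|\partial_x^kK(x,t)|\le C_k\,\sigma(x)^{-1}\{x\wedge\sigma(x)\}^{-k}$.
\end{enumerate}
\end{lemma}

For $v$ locally integrable on $[0,\infty)$, put $H_v(x)=\int_0^x(x-t)v(t)\rd t$ and $g_v(x)=H_v(x)/x$. For a bounded interval $J$, let $e_J(f)$ be the distance in $L^p(J)$ from $f$ to the affine functions, and let $\bar f_J$ be the mean of $f$ on $J$.

\begin{lemma}\label{lem:smooth}
\begin{enumerate}[(a)]
\item If $g\in\DD_p$, then $\|Dg\|_p\le(2p+1)\|xg''\|_p$ and $g-g_{Dg}$ is constant. If $g\in C^2[0,\infty)$, then $\|xg''\|_p\le3\|Dg\|_p$.
\item If $J=[a,a']\subset[0,\infty)$ and $g\in\DD_p$, then $e_J(f)\le\|f-g\|_{L^p(J)}+(|J|^2/a')\|xg''\|_{L^p(J)}$.
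\item For $f\ge0$, $N\in\N$ and $J_j=[j^2,(j+N)^2]$,
\[
\sum_{j\ge0}\int_{J_j}f^p\,\ind\{f>8\bar f_{J_j}\}\rd x\le C_N\,\Omega(f,1)^p.
\]
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:kernel}(b), $\hat f_{n,1}\in L^p$. If $f\notin L^p$, then both the risk and $\Omega$ are infinite, so assume $f\in L^p$. The triangle and Jensen inequalities give
\begin{equation}\label{eq:split}
R_n(\hat f_{n,1},f)\asymp\|Gf-f\|_p+A_n,\qquad A_n=(\EE\|\hat f_{n,1}-Gf\|_p^p)^{1/p}.
\end{equation}

\medskip
\textbf{Step 2: Upper bound on the bias.}
Let $\zeta_x$ have the gamma law with shape $x$ and scale $1$, with $\zeta_0=0$. Then
\begin{equation}\label{eq:sizebias}
G\phi(x)=\EE\phi(\zeta_{x+1}),\qquad x\,G\phi(x)=\EE[\zeta_x\phi(\zeta_x)].
\end{equation}
Whenever $\int_0^t|v|$ grows at most polynomially, define
\begin{equation}\label{eq:U}
Uv(x)=Gg_v(x)-g_v(x)=\frac{\EE H_v(\zeta_x)-H_v(x)}x,\qquad x>0.
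\end{equation}
Since $\EE\zeta_x=x$, adding an affine function to $H_v$ does not change the last expression. We claim that, for $v\in L^p$,
\begin{equation}\label{eq:pointwise}
|Uv|+\sigma\,|(DGg_v)'|\le C\,Tv.
\end{equation}
If $x\le1$, then $|g_v(t)|\le\int_0^t|v|\le Ce^{d(x,t)}Tv(x)$, and Lemma~\ref{lem:kernel}(d) gives the claim at $x$. If $x>1$, let $r(t)=\int_x^t(t-u)v(u)\rd u$, which differs from $H_v$ by an affine function. As $|t-x|\le2\sigma(x)e^{d(x,t)}$, we have $|r(t)|\le2\sigma(x)^2e^{2d(x,t)}Tv(x)$. By \eqref{eq:sizebias}, $yGg_v(y)-Gr(y-1)$ is affine in $y>1$, and
\[
Uv(x)=x^{-1}Gr(x-1),\qquad(DGg_v)'(x)=(Gr)'''(x-1).
\]
Lemma~\ref{lem:kernel}(d) at the point $x-1$ now proves \eqref{eq:pointwise}, because $d(x-1,x)\le1$.

Since $G$ preserves constants, Lemma~\ref{lem:smooth}(a) and \eqref{eq:pointwise} yield, for $g\in\DD_p$,
\begin{equation}\label{eq:jackson}
Gg-g=UDg,\qquad\|Gg-g\|_p+\|\sigma(DGg)'\|_p\le C\|Dg\|_p\le C\|xg''\|_p.
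\end{equation}
As $G$ is bounded on $L^p$, it follows that $\|Gf-f\|_p\le C\Omega$.

\medskip
\textbf{Step 3: Lower bound on the bias.}
The main ingredient is the following inequality.

\begin{lemma}\label{lem:coercive}
For every $\e>0$ and every $v\in C^1[0,\infty)\cap L^p$,
\[
\|v\|_p\le C_\e\|Uv\|_p+\e\|\sigma v'\|_p.
\]
\end{lemma}

For $w\in L^p$, Lemma~\ref{lem:kernel}(c) gives $|Gw(t)|\le Ce^{2d(x,t)}Tw(x)$. By part (d), $G^2w$ is smooth on $[0,\infty)$ and $|(G^2w)^{(k)}|\le C_k\sigma^{-k}Tw$. Hence
\[
\|DG^2w\|_p\le C\|w\|_p,
\]
and $G^2w\in\DD_p$ by Lemma~\ref{lem:smooth}(a). Put $u=Gf-f$, $v_2=DG^2f$ and $v_3=DG^3f$. Then $\|v_3-v_2\|_p=\|DG^2u\|_p\le C\|u\|_p$. By \eqref{eq:jackson}, $Uv_3=G^3u$ and $\|\sigma v_3'\|_p\le C\|v_2\|_p$. Lemma~\ref{lem:coercive}, applied to $v_3$, gives
\[
\|v_2\|_p\le\|v_3\|_p+C\|u\|_p\le C_\e\|u\|_p+C\e\|v_2\|_p.
\]
Since $\|v_2\|_p<\infty$, a small $\e$ yields $\|v_2\|_p\le C\|u\|_p$. Therefore $\Omega\le\|f-G^2f\|_p+3\|v_2\|_p\le C\|u\|_p$. Together with Step~2,
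\begin{equation}\label{eq:bias}
\|Gf-f\|_p\asymp\Omega.
\end{equation}

\medskip
\textbf{Step 4: Reduction of the stochastic term to cells.}
The Marcinkiewicz--Zygmund inequality states that $\EE|\sum_iY_i|^p\asymp\EE(\sum_iY_i^2)^{p/2}$ for independent centered variables and $p\ge1$. For $E\subseteq[0,\infty)$, define
\[
Q(E)^p=\EE\int_0^\infty\Big\{\sum_{i:X_i\in E}K(x,X_i)^2\Big\}^{p/2}\rd x,\qquad Q=Q([0,\infty)).
\]
Subtracting $Gf(x)$ from each $K(x,X_i)$ changes $Q$ by at most $\sqrt n\|Gf\|_p$. This quantity is at most $Q$, by the Cauchy--Schwarz and Jensen inequalities. Thus
\begin{equation}\label{eq:MZ}
cA_n\le Q/n\le C(A_n+n^{-1/2}\|f\|_p).
\end{equation}

Let $\Phi(y)=y(1+y)^{p/2-1}$. This function is increasing, $\Phi(2y)\le C\Phi(y)$, and
\begin{equation}\label{eq:VPhi}
n^pV_n^p=\int_0^\infty\kappa\,\sigma^{-p}\,\Phi(n\sigma f)\rd x.
\end{equation}
For fixed $q>0$, a binomial variable $N$ with mean $\lambda$ satisfies $\EE N^q\asymp\lambda$ if $\lambda\le1$, and $\EE N^q\asymp\lambda^q$ if $\lambda\ge1$. This follows from $\PP(N\ge1)\ge1-e^{-\lambda}$, the bound $\EE N^k\le C_k(\lambda+\lambda^k)$ for integers $k$, and H\"older's inequality. In particular, $\EE N^{p/2}\asymp\Phi(\lambda)$.

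Let $N_j$ be the number of observations in $I_j$, and let $\lambda_j=\EE N_j$. For $x\in I_k$ and $t\in I_j$, Lemma~\ref{lem:kernel}(a) gives $K(x,t)\le C|I_k|^{-1/p}|I_j|^{1/p-1}e^{-|j-k|}$. For any set $\mathcal J$ of indices, Young's inequality for sequences then yields
\begin{equation}\label{eq:cells}
Q\Big(\bigcup_{j\in\mathcal J}I_j\Big)^p
\le C\,\EE\sum_k\Big(\sum_{j\in\mathcal J}e^{-|j-k|}|I_j|^{1/p-1}N_j^{1/2}\Big)^p
\le C\sum_{j\in\mathcal J}|I_j|^{1-p}\Phi(\lambda_j).
\end{equation}
If $0\notin\mathcal J$, the lower bound in Lemma~\ref{lem:kernel}(a) shows that the two ends of \eqref{eq:cells} are of the same order. Set $q_j=|I_j|^{p-1}Q(I_j)^p$. Since $Q\asymp Q(I_0)+Q([1,\infty))$, we obtain
\begin{equation}\label{eq:q}
Q^p\asymp\sum_{j\ge0}|I_j|^{1-p}q_j,\qquad q_0\le C\Phi(\lambda_0),\qquad q_j\asymp\Phi(\lambda_j)\quad(j\ge1).
\end{equation}
If $\lambda_0>0$, let $\mu=\EE\{\|K(\cdot,X_1)\|_p^p\mid X_1\in I_0\}$. Conditioning on $N_0$ gives $\PP(N_0\ge1)\,\mu\le q_0\le\EE(N_0^{1+p/2})\,\mu$. By Lemma~\ref{lem:kernel}(b),
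\begin{equation}\label{eq:q0}
q_0\asymp n\int_0^1\kappa f\rd x\qquad\text{whenever }\lambda_0\le1.
\end{equation}

\medskip
\textbf{Step 5: Comparison with $V_n$.}
Fix $j$, write $\langle\cdot\rangle$ for the mean over $I_j$, and put $y=n|I_j|f$ and $\lambda=\lambda_j=\langle y\rangle$. Define
\[
w_j=\langle\kappa\,\Phi(y)\rangle,\qquad\tau_j=\langle y^p\,\ind\{y>8\lambda\}\rangle.
\]
We show that $q_j+\tau_j\asymp w_j+\tau_j$.

If $\lambda\le1$, then $q_j\asymp\langle\kappa y\rangle$ by \eqref{eq:q} and \eqref{eq:q0}. On $\{y\le8\}$ we have $\Phi(y)\asymp y$. On $\{y>8\}$, both $y$ and $\Phi(y)$ are at most $Cy^p$. The assertion follows.

If $\lambda>1$, then $q_j\le C\lambda^{p/2}$ and $w_j\le C(\lambda^{p/2}+\tau_j)$. It suffices to bound $q_j+\tau_j$ and $w_j+\tau_j$ below by $c\lambda^{p/2}$. If $\langle y\,\ind\{y>8\lambda\}\rangle\ge\lambda/4$, then $\tau_j\ge(\lambda/4)^p$ by Jensen's inequality, which is enough. Otherwise, let
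\[
E=\{x\in I_j:\ x\ge1/32,\ \lambda/4\le y(x)\le8\lambda\}.
\]
Each of the sets $\{y>8\lambda\}$, $\{y<\lambda/4\}$ and $\{x<1/32,\,y\le8\lambda\}$ contributes at most $\lambda/4$ to $\langle y\rangle$. Hence $\langle y\ind_E\rangle\ge\lambda/4$, and $w_j\ge c\lambda^{p/2}$. Moreover, the number of observations in $E$ is binomial with mean $\langle y\ind_E\rangle$, so Lemma~\ref{lem:kernel}(a) gives $q_j\ge c\lambda^{p/2}$.

By \eqref{eq:VPhi}, $n^pV_n^p\asymp\sum_j|I_j|^{1-p}w_j$. By Lemma~\ref{lem:smooth}(c) with $N=1$, $\sum_j|I_j|^{1-p}\tau_j\le Cn^p\Omega^p$. Summing over $j$, we conclude that
\begin{equation}\label{eq:QV}
Q/n+\Omega\asymp V_n+\Omega.
\end{equation}
The upper bound of the theorem follows from \eqref{eq:split}, \eqref{eq:bias}, \eqref{eq:MZ} and \eqref{eq:QV}.

\medskip
\textbf{Step 6: Removal of the centering term and conclusion.}
By \eqref{eq:MZ} and \eqref{eq:QV},
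\begin{equation}\label{eq:absorb}
V_n\le C(A_n+\Omega+n^{-1/2}\|f\|_p).
\end{equation}
The norms of $L^p(0,1)$ and $L^p(1,4)$ are equivalent on affine functions, and $e_{[0,4]}(f)\le4\Omega$ by Lemma~\ref{lem:smooth}(b). Therefore $\|f\|_p\le C\|f\|_{L^p(1,\infty)}+C\Omega$.

Fix $\delta\in(0,1)$ and apply Lemma~\ref{lem:smooth}(c) with $N=\lceil12/\delta\rceil$. As $f$ is a density, we have $8\bar f_{J_j}\le8/(N|I_j|)\le\delta/\sigma$ on $I_j$. Hence $\|f\,\ind\{\sigma f>\delta\}\|_p\le C_\delta\Omega$. Where $\sigma f\le\delta$, the number $y=n\sigma f$ satisfies $n^{-p/2}y^p\le C(n^{-p/2}+\delta^{p/2})\Phi(y)$, as one sees by treating $y\le1$ and $1<y\le n\delta$ separately. Since $\kappa\ge1/2$ on $[1,\infty)$, \eqref{eq:VPhi} gives
\[
n^{-1/2}\|f\|_p\le C(n^{-1/2}+\delta^{1/2})V_n+C_\delta\Omega.
\]
Also $V_n<\infty$, because $\Phi(y)\le C(y+y^p)$. Choose $\delta$ small and $n_0$ large, both depending only on $p$. Then \eqref{eq:absorb} yields $V_n\le C(A_n+\Omega)$ for $n\ge n_0$.

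For $n<n_0$, \eqref{eq:VPhi} gives $V_n\le n_0V_{n_0}$. Furthermore $A_{n_0}\le A_n$, since $\hat f_{n_0,1}$ is the average of the estimators built on the subsamples of size $n$. Thus $V_n\le C(A_n+\Omega)$ for all $n$. With \eqref{eq:split} and \eqref{eq:bias}, this proves the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:max}}\label{sec:proof2}

We use a standard family of test densities. Fix densities $f_0,f_1\in C^\infty[0,\infty)$ supported on $[0,1]$, with $f_0=0$ on $[0,1/4]$, $f_0=1$ on $[1/2,3/4]$, and $f_1=1$ on $[0,3/4]$. Let $\psi\in C_c^\infty(0,1)$ be nonzero, with $\int\psi=0$ and $|\psi^{(k)}|\le1/2$ for $0\le k\le m+1$. For $N\in\N$, $\delta=1/(4N)$ and $\omega\in\{0,1\}^N$, put
\[
\chi_\omega(x)=\sum_{i=0}^{N-1}\omega_i\,\psi\Big(\frac{x-1/2}\delta-i\Big),\qquad\chi=\chi_{(1,\ldots,1)}.
\]
The function $\delta^\beta\chi_\omega$ satisfies the H\"older bounds with radius $1$. Hence $f_0+\delta^\beta\chi_\omega\in\Sigma_0(\beta,L)$ and $f_1+\delta^\beta\chi_\omega\in\Sigma(\beta,L)$ for all $L$ above a threshold that does not depend on $\psi$, $N$ or $\omega$.

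\begin{lemma}\label{lem:test}
Let $\beta>0$ and $b\in(0,1]$.
\begin{enumerate}[(a)]
\item $r_n\{\Sigma_0(\beta,L)\}\ge c\rho_n$, and $V_n(f_0,b)\ge c\min\{1,(n\sqrt b)^{-1/2}\}$.
\item The supremum of $\Omega(f,b)$ is of order $b^{(\beta\wedge2)/2}$ on $\Sigma_0(\beta,L)$ and on $\Sigma(\beta,L)$. It is of order $b^{\{\beta\wedge(1/p)\}/2}$ on $\Sigma^\circ(\beta,L)$.
\end{enumerate}
\end{lemma}

\emph{Sufficiency in (i).}
From \eqref{eq:V}, for any density $f$ and any $b>0$,
\begin{equation}\label{eq:Vupper}
V_n(f,b)^p\le\frac{C}{(n\sqrt b)^{p/2}}\int_0^\infty\Big\{\frac{f(x)}{\sqrt x}\Big\}^{p/2}\rd x+\frac{C\,\ind_{\{p>2\}}}{(n\sqrt b)^{p-1}}\int_0^\infty\frac{f(x)\rd x}{(x+b)^{(p-1)/2}}.
\end{equation}
Let $f\in\MM(p,\beta,M)$, $p>2$ and $b\le1$. The last integral is then at most $Cb^{\theta-(p-1)/2}=Cb^{-\beta(p-2)/2}$. This is trivial if $\theta\le0$. If $\theta>0$, write the integral as $\frac{p-1}2\int_0^\infty F(x)(x+b)^{-(p+1)/2}\rd x$, and use $F(x)\le Mx^\theta$ for all $x>0$ together with $\theta<(p-1)/2$. Since $n\sqrt{b_n}\asymp b_n^{-\beta}\asymp\rho_n^{-2}$, we get $V_n(f,b_n)\le C\rho_n$ for large $n$, whatever the value of $p$. Condition (M1) and Theorem~\ref{thm:risk} finish the argument.

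\emph{Necessity in (i).}
By Theorem~\ref{thm:risk}, $\Omega(f,b_n)+V_n(f,b_n)\le C\rho_n$ for all $f\in\FF$ and all $n\ge n_1$, say. For each $t\in(0,1]$, choose $n\ge n_1$ with $b_n\asymp t$, uniformly in $t$. Then \eqref{eq:mono} gives $\Omega(f,t)\le Ct^{\beta/2}$, which is (M1). If $p>2$, restricting \eqref{eq:V} to $[t/2,t]$ and using $n\asymp t^{-\beta-1/2}$ gives
\[
F(t)-F(t/2)\le C(nt)^{p-1}\rho_n^p\le Ct^\theta.
\]
Summation over $t,t/2,t/4,\ldots$ proves (M3) when $\theta>0$, and (M3) is automatic when $\theta\le0$. Finally, the integrand of $(n\sqrt{b_n})^{p/2}V_n(f,b_n)^p$ converges pointwise to $\{f(x)/\sqrt x\}^{p/2}$. Fatou's lemma gives (M2).

\emph{Parts (ii) and (iii).}
Suppose that $\FF\supseteq\Sigma_0(\beta,L)$ and that a sequence $b_n'$ attains the rate $\rho_n$ on $\FF$. Theorem~\ref{thm:risk}, Lemma~\ref{lem:test}(b) and \eqref{eq:mono} give $(b_n'\wedge1)^{\beta/2}=\OO(\rho_n)$. Lemma~\ref{lem:test}(a) then gives $(n\sqrt{b_n'})^{-1/2}=\OO(\rho_n)$. Thus $b_n'\asymp n^{-2/(2\beta+1)}$, and (ii) follows from (i). For large $M$, Lemma~\ref{lem:test}(b) shows that $\Sigma_0(\beta,L)\subseteq\MM(p,\beta,M)$, since (M2) and (M3) are evident on this class. Hence (iii) follows from (i) and Lemma~\ref{lem:test}(a). \qed

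\subsection{Proof of Theorem~\ref{thm:holder}}

By Theorem~\ref{thm:risk}, Lemma~\ref{lem:test}(b) and \eqref{eq:mono}, the maximal risk is at least $c$ for $b>1$, and
\[
R_n(\hat f_{n,b},\FF)\asymp b^{s/2}+\sup_{f\in\FF}V_n(f,b),\qquad b\le1.
\]

If $p\le3$, the bound $f\le L\ind_{[0,1]}$ gives (M2) and (M3) with $s$ in place of $\beta$. Thus $\FF\subseteq\MM(p,s,M)$ for some $M$, and Theorem~\ref{thm:max} gives the upper bound. The lower bound follows from Lemma~\ref{lem:test}(a), because $b^{s/2}+\min\{1,(n\sqrt b)^{-1/2}\}\ge n^{-s/(2s+1)}$.

If $p>3$, use $f\le L\ind_{[0,1]}$ for an upper bound, and the density $f_1$ on $[b/4,3/4]$ for a lower bound. This gives
\[
\sup_{f\in\FF}V_n(f,b)^p\asymp\int_0^1\{(nh_b)^{-p/2}+(nh_b)^{1-p}\}\rd x\asymp S_1(b)^p+S_2(b)^p,
\]
where $S_2(b)=n^{-1+1/p}b^{-1+2/p}$ and
\[
S_1(b)=n^{-1/2}\times
\begin{cases}
b^{-1/4},&p<4,\\
b^{-1/4}\{\ln(1+1/b)\}^{1/4},&p=4,\\
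b^{-1/2+1/p},&p>4.
\end{cases}
\]
Both functions decrease in $b$. The infimum of $b^{s/2}+S_1+S_2$ is therefore of the order of $b^{s/2}$ evaluated at the larger of the solutions of $b^{s/2}=S_1(b)$ and $b^{s/2}=S_2(b)$. These two solutions produce the two terms in the statement. The last assertion holds because, for $p>3$, the inequality $(p-1)/(sp+2p-4)\ge1/(2s+1)$ is equivalent to $s(p-2)\ge p-3$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

In view of Theorem~\ref{thm:holder}, we may assume that $3<p<4$ and $\beta<(p-3)/(p-2)$, so that $\beta<1/2$. Put $b_n=n^{-2/(2\beta+1)}$ and $W_n(b)=n^{-(p+1)/2}b^{-(p-1)/2}$. Then
\begin{equation}\label{eq:W}
W_n(b_n)/\rho_n^p=n^{(p-3-2\beta)/(4\beta+2)}.
\end{equation}

\textbf{Step 1: The upper bound when $2\beta\ge p-3$.}
Let $f\in\Sigma(\beta,L)$ and $n\ge5$. Condition on $X_{(1)}=t$, and put $S=1-F(t)$. The bandwidth $b=\hat b_n$ of \eqref{eq:bhat} is now fixed, with $b\ge b_n$ and $bt\ge b_n/n$. The other $n-1$ observations are independent with density $f^t=S^{-1}f\ind_{(t,\infty)}$. If $\tilde f$ is their gamma kernel estimator, then
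\[
\hat f_{n,b}-f=\tfrac1n\{K_b(\cdot,t)-f\}+\tfrac{n-1}n\{(\tilde f-f^t)+(f^t-f)\}.
\]
Theorem~\ref{thm:risk} applies to $f^t$, in spite of its jump. Also $\Omega(f^t,b)\le\|f^t-f\|_p+Cb^{\beta/2}$, by Lemma~\ref{lem:test}(b) if $b\le1$ and by $\Omega(f,b)\le L$ otherwise. Hence
\begin{multline*}
\EE\big(\|\hat f_{n,b}-f\|_p^p\mid X_{(1)}=t\big)\\
\le C\big\{n^{-p}+n^{-p}\|K_b(\cdot,t)\|_p^p+V_{n-1}(f^t,b)^p+\|f^t-f\|_p^p+b^{p\beta/2}\big\}.
\end{multline*}
Lemma~\ref{lem:kernel}(b) after rescaling, \eqref{eq:Vupper}, and the bound $f\le L\ind_{[0,1]}$ give
\begin{align*}
n^{-p}\|K_b(\cdot,t)\|_p^p&\le Cn^{-p}(bt)^{-(p-1)/2}\le CW_n(b_n),\\
V_{n-1}(f^t,b)^p&\le CS^{-2}\{n^{-p/2}b^{-p/4}+n^{1-p}b^{-1}(bt)^{-(p-3)/2}\}\le CS^{-2}\{\rho_n^p+W_n(b_n)\},\\
\|f^t-f\|_p^p&\le L^{p-1}\{(1-S)+(1-S)^pS^{1-p}\}\le C(1-S)S^{-3}.
\end{align*}
We now integrate over $X_{(1)}$. The variable $S$ has the $\mathrm{Beta}(n,1)$ law, so $\EE S^{-2}\le C$ and $\EE[(1-S)S^{-3}]\le C/n$. The density of $nX_{(1)}$ is at most $L$, and $p\beta<2$, so
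\[
\EE\,\hat b_n^{p\beta/2}\le b_n^{p\beta/2}\Big(1+L\int_0^1y^{-p\beta/2}\rd y\Big)\le C\rho_n^p.
\]
The $p$th power of the risk is thus at most $C\{\rho_n^p+W_n(b_n)+1/n\}$. This is $\OO(\rho_n^p)$ by \eqref{eq:W} and the inequality $\beta(p-2)<1$.

\medskip
\textbf{Step 2: The lower bound when $2\beta<p-3$.}
By \eqref{eq:W} and $\beta<1/2$, we can fix $\eta>0$ so small that $b_*=n^{4\eta}b_n$ satisfies $nb_*\to0$ and $W_n(b_*)/\rho_n^p\to\infty$. Fix an integer $k>2/\eta$. In the construction of Section~\ref{sec:proof2}, take $\delta\asymp n^\eta\sqrt{b_n}$, and let $\psi$ be a small multiple of the $k$th derivative of a bump function. Then $\psi$ is orthogonal to polynomials of degree less than $k$. Let $f=f_1+\delta^\beta\chi\in\Sigma(\beta,L)$, and let $n$ be large. We bound the loss from below simultaneously for all $b$.

Suppose that $b\ge b_*$. After rescaling, Lemma~\ref{lem:kernel}(e) gives, for $x\in[1/2,3/4]$ and every sample,
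\[
|\hat f_{n,b}^{(k)}(x)|\le Ch_b(x)^{-1}\{x\wedge h_b(x)\}^{-k}\le Cb_*^{-(k+1)/2}.
\]
Taylor's formula on the support of each bump yields $|\int\chi\hat f_{n,b}|\le C\delta^kb_*^{-(k+1)/2}\le Cn^{1-k\eta}\le C/n$. On the other hand, $\int\chi f=\delta^\beta\int\chi^2\asymp n^{\eta\beta}\rho_n$. Hence $\|\hat f_{n,b}-f\|_p\ge cn^{\eta\beta}\rho_n$.

For $b<b_*$, consider the event that some observation $t$ lies in $[1/n,2/n]$. It does not depend on $b$, and its probability is $1-(1-1/n)^n\ge1/2$. On this event, $t/b\in I_j$ for some $j\ge1$ with $|I_j|\asymp(nb)^{-1/2}$. By Lemma~\ref{lem:kernel}(a), $\hat f_{n,b}\ge c(nb)^{-1/2}\ge2L$ on the interval $bI_j$, whose length is of order $(b/n)^{1/2}$. Hence $\|\hat f_{n,b}-f\|_p^p\ge cW_n(b)\ge cW_n(b_*)$.

Combining the two cases,
\[
\rho_n^{-p}\,\EE\inf_{b>0}\|\hat f_{n,b}-f\|_p^p\ge c\min\{n^{p\eta\beta},\,W_n(b_*)/\rho_n^p\}\longrightarrow\infty.
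\]
Thus no data-driven bandwidth is minimax. \qed

\appendix
\section{Proofs of technical lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(a) For $x>0$, write $K(x,t)=K(x,x)e^{-\Lambda}$ with $\Lambda=t-x-x\ln(t/x)$. Stirling's formula and $K(x,x)\to1$ as $x\to0$ give $K(x,x)\asymp1/\sigma(x)$. The inequalities $1-1/y\le\ln y\le2(\sqrt y-1)$ give $d(x,t)^2\le\Lambda\le(t-x)^2/t$. The last quantity is at most $32$ when $x,t\in I_j$ and $t\ge1/32$. The case $x=0$ follows by continuity.

(b) For $t\ge1/32$, integrate the bounds in (a). For $t<1/32$, use $K(x,t)\le Ct^x$ for all $x\ge0$, and $K(x,t)\ge ct^x$ for $x\le1$.

(c) The first bound follows from (a). The kernel $\sigma(x)^{-1}e^{-d(x,t)}$ has bounded integrals in each variable, so Schur's test gives the second. The third follows from the triangle inequality for $d$ and from $\sigma(x)/\sigma(t)\le e^{d(x,t)}$.

(d) and (e) The functions $K(z,t)$ and $G\phi(z)$ are analytic for $\operatorname{Re}z>-1$. Let $z=s+\mathrm iy$ satisfy $|z-x|\le\sigma(x)/2$. Then $s+1\ge\sigma(x)^2/2\ge1/2$ and $y^2\le(s+1)/2$. The product formula for the gamma function gives
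\[
\frac{|K(z,t)|^2}{K(s,t)^2}=\frac{\Gamma(s+1)^2}{|\Gamma(s+1+\mathrm iy)|^2}=\prod_{l\ge1}\Big\{1+\frac{y^2}{(s+l)^2}\Big\}\le\exp\Big(\frac{3y^2}{s+1}\Big)\le e^{3/2}.
\]
If $s\ge0$, then $d(s,x)\le1$ and (a) applies to $K(s,t)$. If $s<0$, then $x<1$ and $K(s,t)\le(1+t^{-1/2})e^{-t}$. In both cases $|G\phi(z)|\le C_\lambda a$, and Cauchy's estimate proves (d). On the disc of radius $x\wedge\{\sigma(x)/2\}$ we have $s\ge0$, so $|K(z,t)|\le C/\sigma(x)$ there. Cauchy's estimate proves (e).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(a) Let $g\in\DD_p$. By H\"older's inequality, $g''$ is integrable on $[1,\infty)$. Thus $g'$ has a limit at infinity, which is $0$ because $g\in L^p$. Hence $g'(x)=-\int_1^\infty xy\,g''(xy)\,y^{-1}\rd y$, and Minkowski's inequality gives $\|g'\|_p\le p\|xg''\|_p$. This bounds $Dg=2g'+xg''$. It also shows that $g$ is bounded near $0$. The affine function $xg-H_{Dg}$ therefore vanishes at $0$, so $g-g_{Dg}$ is constant. If $g\in C^2[0,\infty)$, then $(x^2g')'=xDg$, so $g'(x)=\int_0^1y\,Dg(xy)\rd y$. Hence $\|g'\|_p\le\|Dg\|_p$ and $\|xg''\|_p\le3\|Dg\|_p$.

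(b) If $\ell$ is the tangent to $g$ at $a'$, then for $x\in J$,
\[
|g(x)-\ell(x)|\le\int_x^{a'}(t-x)|g''(t)|\rd t\le\frac{|J|}{a'}\int_Jt|g''(t)|\rd t.
\]
Now apply H\"older's inequality.

(c) The orthogonal projection $\Pi$ of $L^2(J)$ onto the affine functions has a kernel bounded by $4/|J|$. Hence $|\Pi f|\le4\bar f_J$ and $\|f-\Pi f\|_{L^p(J)}\le5e_J(f)$. Where $f>8\bar f_J$, we have $f\le2|f-\Pi f|$. The $j$th term of the sum is thus at most $10^pe_{J_j}(f)^p$. To conclude, apply (b) with a common $g$. The ratio $|J_j|^2/(j+N)^2$ is at most $4N^2$, and almost every point lies in at most $N$ of the intervals $J_j$.
\end{proof}

The proof of Lemma~\ref{lem:coercive} rests on a Liouville theorem for $G$.

\begin{lemma}\label{lem:liouville}
If $g$ is continuous on $[0,\infty)$, grows at most polynomially and satisfies $Gg=g$, then $g$ is constant.
\end{lemma}

\begin{proof}
Suppose $|g|\le C\sigma^q$ with $q\ge0$, so that $|g(t)|\le C\sigma(x)^qe^{q\,d(x,t)}$. By Lemma~\ref{lem:kernel}(d), $g$ is smooth on $[0,\infty)$ and $|g^{(k)}|\le C_k\sigma^{q-k}$. Thus $H=xg$ satisfies $|H^{(k)}|\le C_k\sigma^{q+2-k}$, and $H(x)=\EE H(\zeta_x)$ by \eqref{eq:sizebias}.

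Let $\phi\in C^1[0,\infty)$ have a derivative of polynomial growth. Let $\zeta'_a$ be a gamma variable with shape $a$ and let $\xi$ be uniform on $[0,1]$, with $\zeta_x,\zeta'_a,\xi$ independent. Additivity of the shape parameter and \eqref{eq:sizebias} give
\[
\frac{\EE\phi(\zeta_{x+a})-\EE\phi(\zeta_x)}a=\frac{\EE[\zeta_a'\,\phi'(\zeta_x+\xi\zeta_a')]}a=\EE\phi'(\zeta_x+\xi\zeta_{1+a}').
\]
Letting $a\downarrow0$ shows that the right derivative of $\EE\phi(\zeta_x)$ is $\EE\phi'(\zeta_x+Y)$, where $Y=\xi\zeta_1'$. By induction, with independent copies $Y_i$ of $Y$,
\[
H^{(k)}(x)=\EE H^{(k)}(\zeta_x+Y_1+\cdots+Y_k),\qquad x\ge0.
\]
For $k>q+2$, the continuous function $|H^{(k)}|$ tends to $0$ at infinity, so it attains its maximum. The random argument above is unbounded, so this maximum must be $0$. Hence $H$ is a polynomial. Since $\EE\zeta_x^l=x(x+1)\cdots(x+l-1)$, a degree $l\ge2$ would make $\EE H(\zeta_x)-H(x)$ a polynomial of exact degree $l-1$. So $H$ is affine with $H(0)=0$, and $g$ is constant.
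\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coercive}]
Suppose that the inequality fails for some $\e>0$, on which the constants below may depend. Then there are $v_k\in C^1[0,\infty)\cap L^p$ with $\|v_k\|_p>k\|Uv_k\|_p+\e\|\sigma v_k'\|_p$.

We first localize. For fixed $k$, put
\[
a_i=\int_{I_i}|v_k|^p,\qquad B_i=\int_{I_i}\big(|v_k|^p+k^p|Uv_k|^p+\e^p|\sigma v_k'|^p\big).
\]
Then $\sum_j\sum_i(1+|i-j|)^{-2}B_i\le3\sum_iB_i<6\sum_ja_j$. Hence there is $j=j_k$ with $a_j>0$ and $B_i\le6(1+|i-j|)^2a_j$ for all $i$. Normalize $v_k$ so that $a_j=|I_j|$. Since $|I_j|\le2(1+|i-j|)|I_i|$, H\"older's inequality gives
\begin{equation}\label{eq:local}
\sup_{I_i}|v_k|+\int_{I_i}|v_k'|+\frac k{|I_i|}\int_{I_i}|Uv_k|\le C(1+|i-j_k|)^3,\qquad i\ge0.
\end{equation}
After passing to a subsequence, one of two cases occurs.

\emph{Case 1: $j_k=j$ is constant.}
By \eqref{eq:local} and Helly's selection theorem, a subsequence of $v_k$ converges pointwise to some $v$, with $|v_k|\le C\sigma^3$. Dominated convergence gives $\int_{I_j}|v|^p=|I_j|$ and $Uv_k\to Uv$ pointwise. By \eqref{eq:local} and Fatou's lemma, $Uv=0$ almost everywhere. The function $g_v$, extended by $g_v(0)=0$, is continuous and of polynomial growth, so $Gg_v=g_v$ everywhere. Lemma~\ref{lem:liouville} gives $g_v=0$. Hence $v=0$ almost everywhere, a contradiction.

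\emph{Case 2: $j_k\to\infty$.}
Put $x_k(y)=j_k^2+j_ky$. Let $\tilde v_k(y)=v_k\{x_k(y)\}$ for $y\ge-j_k$, and $\tilde v_k(y)=0$ otherwise. As $|x_k(y)^{1/2}-j_k|\le|y|$, \eqref{eq:local} gives $|\tilde v_k(y)|\le C(1+|y|)^3$. For each $R>0$ and all large $k$, it also gives
\[
\int_{-R}^R|\tilde v_k'(y)|\rd y\le C_R,\qquad\int_{-R}^R|Uv_k\{x_k(y)\}|\rd y\le C_R/k.
\]
By Helly's theorem, a subsequence of $\tilde v_k$ converges pointwise on $\R$ to some $v$, and $\int_0^2|v|^p=2$. The functions $H_k(y)=\int_0^y(y-u)\tilde v_k(u)\rd u$ are bounded by $C(1+|y|)^5$. They converge locally uniformly to $H(y)=\int_0^y(y-u)v(u)\rd u$.

The difference $H_{v_k}\{x_k(y)\}-j_k^2H_k(y)$ is affine for $y\ge-j_k$. Thus \eqref{eq:U} gives, with $x=x_k(y)$,
\[
Uv_k(x)=\frac{j_k^2}x\Big\{\EE H_k\Big(y+\frac{\zeta_x-x}{j_k}\Big)-H_k(y)\Big\}.
\]
For fixed $y$, the variables $(\zeta_x-x)/j_k$ converge in law to a standard normal variable $Z$ and have bounded sixth moments. The right-hand side therefore tends to $\EE H(y+Z)-H(y)$. By Fatou's lemma and continuity, this limit vanishes identically. The Fourier transform of the tempered distribution $H$ then satisfies $(1-e^{-u^2/2})\widehat H=0$. It is supported at the origin, so $H$ is a polynomial. A degree $l\ge2$ would make $\EE H(y+Z)-H(y)$ a nonzero polynomial of degree $l-2$. Hence $H$ is affine and $v=0$ almost everywhere, again a contradiction.
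\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
(a) Take $N=\lceil n^{1/(2\beta+1)}\rceil$. If $\omega$ and $\omega'$ differ in one coordinate, the $\chi^2$ divergence between the densities $f_0+\delta^\beta\chi_\omega$ and $f_0+\delta^\beta\chi_{\omega'}$ is at most $\delta^{2\beta+1}$. The Kullback--Leibler divergence between the laws of the samples is then at most $n\delta^{2\beta+1}\le1/4$. Under this condition, Assouad's lemma \citep[Theorem~2.12]{Tsybakov2009} states that every estimator of $\omega$ has maximal expected Hamming error at least $cN$. The $L^1([1/2,3/4])$ distance between two test densities is $\delta^{\beta+1}\int|\psi|$ times their Hamming distance. Passing from a density estimator to a nearest test density, we get $r_n\{\Sigma_0(\beta,L)\}\ge cN\delta^{\beta+1}\ge c\rho_n$. The bound on $V_n(f_0,b)$ follows by restricting \eqref{eq:V} to $[1/2,3/4]$.

(b) For the upper bounds, choose $w\in C_c^\infty(0,1)$ with $\int w=1$ and $\int yw(y)\rd y=0$. Put $g(x)=\int f(x+\sqrt b\,y)w(y)\rd y$. Then $g$ is smooth, vanishes on $[1,\infty)$, and satisfies $bg''(x)=\int f(x+\sqrt b\,y)w''(y)\rd y$. For $f\in\Sigma(\beta,L)$, Taylor's formula gives $|f-g|+b|g''|\le Cb^{(\beta\wedge2)/2}$. For $f\in\Sigma^\circ(\beta,L)$, the same holds outside $[1-\sqrt b,1]$. On that interval the left-hand side is bounded, which adds at most $Cb^{1/(2p)}$ to $\Omega(f,b)$.

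For the lower bounds, let $f=f_0+\delta^\beta\chi$ and $g\in\DD_p$. Integration by parts gives
\[
c\delta^{\beta-2}\le\Big|\int f\chi''\Big|\le\Big|\int(f-g)\chi''\Big|+\Big|\int g''\chi\Big|\le C\delta^{-2}\|f-g\|_p+C\|xg''\|_p.
\]
Thus $\Omega(f,\delta^2)\ge c\delta^\beta$. By \eqref{eq:mono}, the choice $\delta\asymp\sqrt b$ gives the lower bound $cb^{\beta/2}$ on $\Sigma_0(\beta,L)$, and the choice $\delta=1/4$ gives $cb$. Finally, $f=\ind_{[0,1]}$ belongs to $\Sigma^\circ(\beta,L)$, and scaling shows that $e_J(f)=cb^{1/(2p)}$ for $J=[1-\sqrt b,1+\sqrt b]$. Lemma~\ref{lem:smooth}(b) then gives $\Omega(f,b)\ge cb^{1/(2p)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bertin et~al.(2023)]{BGKO2023}
Bertin, K., Genest, C., Klutchnikoff, N., Ouimet, F., 2023. Minimax properties of Dirichlet kernel density estimators. J. Multivariate Anal. 195, 105158.

\bibitem[Bertin and Klutchnikoff(2011)]{BK2011}
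Bertin, K., Klutchnikoff, N., 2011. Minimax properties of beta kernel estimators. J. Statist. Plann. Inference 141, 2287--2297.

\bibitem[Bertin and Klutchnikoff(2014)]{BK2014}
Bertin, K., Klutchnikoff, N., 2014. Adaptive estimation of a density function using beta kernels. ESAIM Probab. Stat. 18, 400--417.

\bibitem[Bretagnolle and Huber(1979)]{BH1979}
Bretagnolle, J., Huber, C., 1979. Estimation des densit\'es: risque minimax. Z. Wahrsch. Verw. Gebiete 47, 119--137.

\bibitem[Chen(2000)]{Chen2000}
Chen, S.X., 2000. Probability density function estimation using gamma kernels. Ann. Inst. Statist. Math. 52, 471--480.

\bibitem[Devroye and Gy\"orfi(1985)]{DG1985}
Devroye, L., Gy\"orfi, L., 1985. Nonparametric Density Estimation: The $L_1$ View. Wiley, New York.

\bibitem[Ditzian and Ivanov(1993)]{DI1993}
Ditzian, Z., Ivanov, K.G., 1993. Strong converse inequalities. J. Anal. Math. 61, 61--111.

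\bibitem[Ditzian and Totik(1987)]{DT1987}
Ditzian, Z., Totik, V., 1987. Moduli of Smoothness. Springer, New York.

\bibitem[Kerkyacharian and Picard(1993)]{KP1993}
Kerkyacharian, G., Picard, D., 1993. Density estimation by kernel and wavelets methods: optimality of Besov spaces. Statist. Probab. Lett. 18, 327--336.

\bibitem[Kerkyacharian and Picard(2002)]{KP2002}
Kerkyacharian, G., Picard, D., 2002. Minimax or maxisets? Bernoulli 8, 219--253.

\bibitem[Knoop and Zhou(1994)]{KZ1994}
Knoop, H.-B., Zhou, X.-L., 1994. The lower estimate for linear positive operators (II). Results Math. 25, 315--330.

\bibitem[Mason(2008)]{Mason2008}
Mason, D.M., 2008. Risk bounds for kernel density estimators. SFB 701 preprint 08004, Universit\"at Bielefeld.

\bibitem[Ouimet(2026)]{Ouimet2026}
Ouimet, F., 2026. Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-H\"older smoothness of the target. arXiv:2602.10103.

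\bibitem[Simon(1997)]{Simon1997}
Simon, L., 1997. Schauder estimates by scaling. Calc. Var. Partial Differential Equations 5, 391--407.

\bibitem[Totik(1994)]{Totik1994}
Totik, V., 1994. Approximation by Bernstein polynomials. Amer. J. Math. 116, 995--1018.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

\end{thebibliography}

\end{document}
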